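\documentclass[12pt]{article}
\usepackage{amsmath,amsthm,amssymb,bm}
\usepackage[round]{natbib}
\usepackage[margin=1in]{geometry}

\theoremstyle{plain}
\newtheorem{thm}{Theorem}[section]
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newtheorem{assu}[thm]{Assumption}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{defn}[thm]{Definition}
\theoremstyle{remark}
\newtheorem{rem}[thm]{Remark}
\numberwithin{equation}{section}

\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\la}[1]{\langle #1\rangle}

\title{\Large A Short Proof of Baxter's Inequality And the Auto-Regressive Approximation for Non-Stationary Time Series}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Auto-regressions of growing order are a standard device for forecasting a time series of unknown structure. Ding and Zhou justified this device without stationarity, assuming short-range dependence and covariance matrices that are bounded from below. In this paper we give a short, self-contained proof of their theorem. One weighted estimate for a column of the inverse covariance matrix, used first in $\ell^2$ and then in $\ell^\infty$, replaces the banding of the covariance matrix and the theory of inverses of band matrices. The estimate needs only the inequalities of Young and Cauchy--Schwarz. It covers every covariance decay exponent $\tau>1$ and shows that the prediction coefficients decay with the same exponent, which is optimal. Furthermore, we determine when the rate stated by Ding and Zhou holds for the largest error along the sample path, and we recover their bound on the forecast error of locally stationary time series.
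\end{abstract}

\section{Introduction}

Linear forecasting is feasible because the remote past of a time series can usually be ignored. For a stationary series with short memory and a positive spectral density, this is the content of the inequality of \citet{Baxter62,Baxter63}: the best predictor from $b$ past values is close to the best predictor from the whole past. \citet{DZ19} removed the stationarity. They assumed that the dependence at lag $j$ is $O(j^{-\tau})$ with $\tau>5$ and that the series is uniformly positive definite in covariance (UPDC). They showed that the prediction coefficients are $O(j^{-(\tau-1)/(1+\epsilon)})$, that a Baxter inequality holds, and that the series is close to an auto-regressive (AR) process of slowly growing order. A later version \citep{DZ23} allows $\tau>1$ and has the rate $(j^{-1}\log j)^{\tau-1}$. Their method approximates the covariance matrix by a band matrix whose width depends on the lag. It then applies the theorem of \citet{DMS}, which rests on spectral theory and polynomial approximation, and balances the two resulting errors.

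This paper has three aims. The first and main one is a simpler proof of that theorem. We multiply a column of the inverse covariance matrix by the $s$-th power of the distance to the diagonal, and apply the covariance matrix to the product. Young's inequality bounds the $\ell^p$ norm of the weighted column by the $\ell^1$ norm of the column itself. The choice $(p,s)=(2,\tau/2)$ shows that this $\ell^1$ norm is bounded, and the choice $(p,s)=(\infty,\tau)$ then gives decay of order $\tau$. The rest follows from the Yule--Walker equations in a few lines. There is no bandwidth to balance, so the exponent is not reduced: the coefficients are $O(j^{-\tau})$ for every $\tau>1$.

Secondly, we examine the sense in which the approximation is uniform in time. The rate of \citet{DZ19} always holds uniformly in the time index, which is their convention for the symbol $O_{\PP}$. Their Theorem 2.7 is, however, displayed with a maximum over the sample path. We prove that form under an explicit condition on the number of moments, and give a counterexample whenever the condition fails. Finally, we deduce the asymptotic optimality of the AR forecast for locally stationary series. The proof of the main theorem uses neither of these two additions.

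In the statistics literature, an earlier bound on non-stationary prediction coefficients is due to \citet{DZ20}. Multivariate results were obtained by \citet{BS} and \citet{KS}, and recently by \citet{DQW} under exponentially decaying dependence. In harmonic analysis, the fact that inversion preserves polynomial off-diagonal decay is the theorem of \citet{Jaffard}; see also \citet{Baskakov}. Thus the \emph{statement} of our matrix lemma is known, and the exponent $\tau$ could also be obtained by quoting a quantitative form of that theorem. The closest elementary proof is that of \citet{Sun05,Sun07}. As presented by \citet{KB}, it bounds the square of a matrix in a Banach algebra norm and then compares spectral radii. Explicit bounds on the inverse, which give the uniformity in the dimension needed here, were proved by \citet{GK} and, through localization and commutators, by \citet{FS}; \citet{Merz} adapts the latter proof to operator-valued matrices. Our proof needs no algebra of matrices, no matrix powers and no localization.

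Its ingredients are also familiar. Commuting an operator with a weight is the idea of \citet{CT}, and commutators already occur in Jaffard's proof. The scalar inequality \eqref{eq_scalar} is the one used by \citet{BL}. Splitting an $\ell^1$ norm into a near part and a far part is a step in Sun's argument. Our contribution is the arrangement in which one estimate, applied twice, does all the work; we have not seen it elsewhere. The link between prediction coefficients and Cholesky factors is classical \citep{Pour}, and the decay of such factors was studied by \citet{KSW}.

Section \ref{sec_general} states the results for general non-stationary time series, and Section \ref{sec_local} treats the locally stationary case. All proofs are in the supplementary material after the references. The main theorem is proved by Lemma \ref{lem_inverse} and the first three proofs of Section \ref{sec_proofs}.

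\section{AR approximation of general non-stationary time series}\label{sec_general}

We first fix the notation. Let $\la{h}=1+|h|$. We write $\|\cdot\|_q$ for the $L^q$ norm of a random variable, $|\bm v|_p$ for the $\ell^p$ norm of a vector, and $|A|_p$ for the induced norm of a matrix. Thus $|A|_1$ and $|A|_\infty$ are the largest absolute column sum and row sum. The letter $C$ denotes constants that depend only on the constants in the hypotheses, and never on the sample size, the time, the lag or the order. The series is $x_i\equiv x_{i,n}$, $1\le i\le n$, and $\Sigma$ is the covariance matrix of $\bm x=(x_1,\dots,x_n)^\top$.

\begin{assu}[Short-range dependence]\label{assu_decay}
There are $\tau>1$, $q\ge2$ and $K>0$ such that, for all $n$ and $1\le i,k\le n$,
\[
\|x_i\|_q\le K,\qquad |\Cov(x_i,x_k)|\le K\la{i-k}^{-\tau}.
\]
\end{assu}

\begin{assu}[UPDC]\label{assu_updc}
There is $\kappa>0$ such that $\lambda_{\min}(\Sigma)\ge\kappa$ for all $n$.
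\end{assu}

\citet{DZ23} work with covariance conditions of this kind, whereas \citet{DZ19} use the following measure of \citet{Wu}.

\begin{defn}
Let $x_i=G_{i,n}(\mathcal F_i)$, where $\mathcal F_i=(\dots,\eta_{i-1},\eta_i)$ and the $\eta_i$ are i.i.d. Let $x_i^{(h)}$ be obtained from $x_i$ by replacing $\eta_{i-h}$ with an independent copy. The physical dependence measure is $\delta(h,q)=\sup_{i,n}\|x_i-x_i^{(h)}\|_q$, $h\ge0$.
\end{defn}

Apart from UPDC, their hypothesis is that, for some $q>2$ and $\tau>5$,
\begin{equation}\label{eq_phys}
\sup_{i,n}\|x_i\|_q\le C,\qquad \delta(h,q)\le C\la{h}^{-\tau},\quad h\ge0.
\end{equation}
Here we read their moment condition uniformly in $i$ and $n$, as their proofs do. The next lemma is standard.

\begin{lem}\label{lem_phys}
If \eqref{eq_phys} holds with $q\ge2$ and $\tau>1$, then Assumption \ref{assu_decay} holds with the same $q$ and $\tau$.
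\end{lem}

\subsection{Baxter's inequality and the approximating AR process}

Let $\widehat x_i$ be the best linear predictor of $x_i$ from $1,x_{i-1},\dots,x_1$, and write
\begin{equation}\label{eq_full}
x_i=\widehat x_i+\epsilon_i=\phi_{i0}+\sum_{j=1}^{i-1}\phi_{ij}x_{i-j}+\epsilon_i,\qquad 1\le i\le n.
\end{equation}
The innovations $\epsilon_i$ are centred and uncorrelated. For $1\le b<i$, let $\phi^b_{i0}+\sum_{j=1}^b\phi^b_{ij}x_{i-j}$ be the best linear predictor from the last $b$ values, and put $\phi_{ij}^b=0$ for $j>b$.

\begin{thm}\label{thm_baxter}
Let Assumptions \ref{assu_decay} and \ref{assu_updc} hold. For all $1\le b<i\le n$,
\begin{equation}\label{eq_decay}
|\phi_{ij}|+|\phi^b_{ij}|\le Cj^{-\tau},\qquad 1\le j<i.
\end{equation}
Moreover, for all $1\le p\le\infty$,
\begin{equation}\label{eq_baxter}
\big|(\phi_{ij}-\phi^b_{ij})_{1\le j<i}\big|_p\le C\big|(\phi_{ij})_{b<j<i}\big|_p\le Cb^{1/p-\tau},
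\qquad |\phi_{i0}-\phi_{i0}^b|\le Cb^{1-\tau}.
\end{equation}
\end{thm}

In particular, the partial auto-correlation $\phi_{ij}^j$ is $O(j^{-\tau})$ uniformly in time. We now drop the lags beyond $b$ from \eqref{eq_full}. This gives
\begin{equation}\label{eq_R}
x_i=\phi_{i0}+\sum_{j=1}^{\min\{b,i-1\}}\phi_{ij}x_{i-j}+\epsilon_i+R_i,\qquad R_i:=\sum_{b<j<i}\phi_{ij}x_{i-j},
\end{equation}
and leads to the AR($b$) process
\begin{equation}\label{eq_star}
x_i^*=\begin{cases}x_i,& i\le b,\\ \phi_{i0}+\sum_{j=1}^b\phi_{ij}x^*_{i-j}+\epsilon_i,& i>b.\end{cases}
\end{equation}

\begin{thm}\label{thm_ar}
Let Assumptions \ref{assu_decay} and \ref{assu_updc} hold. Then $\max_i\|R_i\|_q\le Cb^{1-\tau}$ for all $b\ge1$. Moreover, there is $b_0=b_0(\tau,K,\kappa)$ such that, for all $b\ge b_0$,
\[
\max_{1\le i\le n}\|x_i-x_i^*\|_q\le Cb^{1-\tau}.
\]
\end{thm}

\citet{DZ19} fix a small $\epsilon>0$ and take
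\begin{equation}\label{eq_b}
b\asymp n^{(1+\epsilon)/\tau}.
\end{equation}
(They write $O(\cdot)$, but the lower bound is needed and is used in their proofs.) Then $b^{-\tau}\le b^{1-\tau}\le Cn^{-1+1/\tau}$. Lemma \ref{lem_phys}, the two theorems and Markov's inequality therefore give their Theorem 2.5, their Proposition 2.6 and the uniform-in-$i$ form of their Theorem 2.7, with room to spare in every exponent.

\begin{cor}[Ding and Zhou]\label{cor_dz}
Let \eqref{eq_phys} hold with $q\ge2$ and $\tau>1$, together with Assumption \ref{assu_updc} and \eqref{eq_b}. Then $|\phi_{ij}|\le Cj^{-(\tau-1)/(1+\epsilon)}$ for $1\le j<i$, and for $i>b$,
\[
\max_{1\le j\le b}|\phi_{ij}-\phi^b_{ij}|\le Cn^{-1+(3+2\epsilon)/\tau},\qquad
|\phi_{i0}-\phi^b_{i0}|\le Cn^{-1+(3.5+2.5\epsilon)/\tau}.
\]
Both $R_i$ and $x_i-x_i^*$ are $O_{\PP}(n^{-1+(2+\epsilon)/\tau})$ uniformly in $i$.
\end{cor}

\begin{rem}
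Theorems \ref{thm_baxter} and \ref{thm_ar} also improve the rates in Theorems 2.4 and 2.5 of \citet{DZ23}. For instance, the $L^2$ error of the AR approximation there is $(\log b)^{\tau-1}b^{3/2-\tau}$, which tends to zero only for $\tau>3/2$. The bound $b^{1-\tau}$ does so for all $\tau>1$.
\end{rem}

\subsection{The largest error along the sample path}

A bound on $\max_i|x_i-x_i^*|$ must account for the largest observation, which enters some $R_i$ with a coefficient that can be of order $b^{-\tau}$. The number of moments therefore matters.

\begin{prop}\label{prop_max}
Let $\tau>2$, $q\ge2$, $\epsilon>0$ and $\theta=\epsilon+(2+\epsilon)/\tau$.

(1) Under \eqref{eq_phys} and Assumption \ref{assu_updc}, for all $b\ge b_0$,
\begin{equation}\label{eq_max}
\E\max_{1\le i\le n}|x_i-x_i^*|\le Cb^{-\tau}(n^{1/q}+b^2).
\end{equation}
If in addition \eqref{eq_b} holds and $q\theta\ge1$, then
\begin{equation}\label{eq_literal}
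\max_{1\le i\le n}|x_i-x_i^*|=O_{\PP}(n^{-1+(2+\epsilon)/\tau}).
\end{equation}

(2) If $q\theta<1$, there is a series satisfying \eqref{eq_phys} and Assumption \ref{assu_updc} for which \eqref{eq_literal} fails under \eqref{eq_b}.
\end{prop}

Equation \eqref{eq_literal} is the display in Theorem 2.7 of \citet{DZ19}, read literally. Part (1) proves it for all the parameters for which it is true. Part (2) applies, for example, to $\tau=10$, $q=3$ and $\epsilon=0.01$. The version in \citet{DZ23} has no pathwise maximum and is not affected.

\section{Optimal forecast of locally stationary time series}\label{sec_local}

In this section $x_i=G(i/n,\mathcal F_i)$ for $1\le i\le n+1$, where
\begin{equation}\label{eq_lip}
\|G(t,\mathcal F_0)-G(t',\mathcal F_0)\|_2\le C|t-t'|.
\end{equation}
For $t\in[0,1]$, let $\phi_0(t),\dots,\phi_b(t)$ be the intercept and the coefficients of the best linear predictor of order $b$ for the stationary series $\{G(t,\mathcal F_i)\}_i$. The forecast of \citet{DZ19} is $\widehat x^b_{n+1}=\phi_0(1)+\sum_{j=1}^b\phi_j(1)x_{n+1-j}$.

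\begin{thm}\label{thm_local}
Let \eqref{eq_lip} hold, and let Assumptions \ref{assu_decay} and \ref{assu_updc} hold for $x_1,\dots,x_{n+1}$. If $b<i\le n+1$ and $t=\min\{i/n,1\}$, then
\[
\max_{1\le j\le b}|\phi_{ij}-\phi_j(t)|\le C\Big(b^{-\tau}+\frac bn\Big),\qquad
|\phi_{i0}-\phi_0(t)|\le C\Big(b^{1-\tau}+\frac{b^2}n\Big).
\]
Furthermore,
\[
\E(x_{n+1}-\widehat x^b_{n+1})^2\le\E(x_{n+1}-\widehat x_{n+1})^2+C\Big(b^{1-\tau}+\frac{b^2}n\Big)^2.
\]
\end{thm}

Under \eqref{eq_b} these estimates imply the error bounds in Theorems 3.6 and 4.2 of \citet{DZ19}. The excess mean squared error is $O(n^{-2+4(1+\epsilon)/\tau})$. It is $o(1/n)$, which is their criterion of asymptotic optimality, as soon as $\tau>4(1+\epsilon)$.

\newpage
\begin{center}{\Large Supplementary material}\end{center}
\setcounter{section}{0}
\renewcommand{\thesection}{S.\arabic{section}}

\section{Two further remarks}

First, the exponent in \eqref{eq_decay} cannot be improved. The series \eqref{eq_example} below satisfies both assumptions and has $\phi_{ij}=c\la{j}^{-\tau}$.

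Second, the restriction $b\ge b_0$ in Theorem \ref{thm_ar} cannot be dropped. For the stationary Gaussian series $x_i=1.2x_{i-1}-0.36x_{i-2}+\eta_i$ and $b=1$, the recursion \eqref{eq_star} reads $x_i^*=1.2x_{i-1}^*+\eta_i$ for $i\ge3$, and it explodes. Hence summability of the coefficients does not by itself allow an induction over $i$. The stability of \eqref{eq_star} has to be proved, and we do so in \eqref{eq_stable}.

\section{An auxiliary lemma}

We use Young's inequality in the following form. If $f\ge0$ on $\mathbb Z$ and $|y_j|\le\sum_kf(j-k)|z_k|$ for all $j$, then
\[
|\bm y|_p\le|f|_1|\bm z|_p\quad\text{and}\quad|\bm y|_p\le|f|_p|\bm z|_1,\qquad1\le p\le\infty.
\]
Both bounds are the triangle inequality for a sum of translates.

\begin{lem}\label{lem_inverse}
Let $\tau>1$, and let $\Gamma$ be a finite symmetric matrix with $\lambda_{\min}(\Gamma)\ge\kappa>0$ and $|\Gamma_{jk}|\le K\la{j-k}^{-\tau}$. Then, with $C=C(\tau,K,\kappa)$,
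\[
|(\Gamma^{-1})_{kl}|\le C\la{k-l}^{-\tau}.
\]
Consequently, by Young's inequality, $|\Gamma^{-1}|_p\le C$ for $1\le p\le\infty$.
\end{lem}

\begin{proof}
For $s,\omega>0$ there is a constant $C_{s,\omega}$ such that
\begin{equation}\label{eq_scalar}
|a^s-c^s|\le\omega a^s+C_{s,\omega}|a-c|^s,\qquad a,c\ge0.
\end{equation}
Indeed, by continuity of $t^s$ at $t=1$, there is $r>0$ such that the first term suffices when $|a-c|\le ra$. Otherwise $\max\{a,c\}\le(1+1/r)|a-c|$, and the second term suffices.

Fix $l$, let $\bm u$ be the $l$-th column of $\Gamma^{-1}$, and put $v_k=|k-l|^su_k$. Since $|j-l|^s(\Gamma\bm u)_j=0$ for every $j$,
\[
(\Gamma\bm v)_j=\sum_k\Gamma_{jk}\big(|k-l|^s-|j-l|^s\big)u_k.
\]
By \eqref{eq_scalar} with $a=|k-l|$ and $c=|j-l|$,
\begin{equation}\label{eq_comm}
|(\Gamma\bm v)_j|\le K\omega\sum_k\la{j-k}^{-\tau}|v_k|+KC_{s,\omega}\sum_k\la{j-k}^{s-\tau}|u_k|.
\end{equation}
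Suppose that $|\Gamma^{-1}|_p\le M$ and $\la{\cdot}^{s-\tau}\in\ell^p(\mathbb Z)$. Young's inequality gives
\[
|\bm v|_p\le M|\Gamma\bm v|_p\le MK\omega\,|\la{\cdot}^{-\tau}|_1\,|\bm v|_p+MKC_{s,\omega}\,|\la{\cdot}^{s-\tau}|_p\,|\bm u|_1.
\]
Choose $\omega$ so that the coefficient of $|\bm v|_p$ on the right is $1/2$. Then
\begin{equation}\label{eq_key}
|\bm v|_p\le C|\bm u|_1,\qquad C=C(p,s,M,K,\tau).
\end{equation}

First take $(p,s)=(2,\tau/2)$, which is allowed with $M=1/\kappa$ because $\tau>1$. We apply the Cauchy--Schwarz inequality on $|k-l|\le N$ and on $|k-l|>N$, and then \eqref{eq_key}:
\[
|\bm u|_1\le\sqrt{2N+1}\,|\bm u|_2+\Big(\sum_{|h|>N}|h|^{-\tau}\Big)^{1/2}|\bm v|_2
\le\frac{\sqrt{2N+1}}\kappa+CN^{(1-\tau)/2}|\bm u|_1.
\]
A large $N=N(\tau,K,\kappa)$ yields $|\bm u|_1\le C$. As $l$ is arbitrary and $\Gamma$ is symmetric, $|\Gamma^{-1}|_\infty\le C$.

We may therefore take $(p,s)=(\infty,\tau)$, and \eqref{eq_key} becomes $\max_k|k-l|^\tau|u_k|\le C|\bm u|_1\le C$. Together with $|u_l|\le1/\kappa$, this is the assertion.
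\end{proof}

\begin{rem}
For the exponent $s=(\tau-1)/(1+\epsilon)$ of \citet{DZ19}, one application is enough. Both kernels in \eqref{eq_comm} are then summable, so a small $\omega$ gives $|\bm v|_2\le C|\bm u|_2\le C/\kappa$ at once.
\end{rem}

\section{Proofs of the main results}\label{sec_proofs}

\begin{proof}[Proof of Lemma \ref{lem_phys}]
By martingale convergence, in $L^q$,
\begin{equation}\label{eq_mart}
x_k=\E x_k+\sum_{h\ge0}y_{k,h},\qquad
y_{k,h}=\E(x_k\mid\eta_{k-h},\dots,\eta_k)-\E(x_k\mid\eta_{k-h+1},\dots,\eta_k),
\end{equation}
where the last term means $\E x_k$ for $h=0$. Since $y_{k,h}=\E(x_k-x_k^{(h)}\mid\eta_{k-h},\dots,\eta_k)$, we have $\|y_{k,h}\|_q\le C\la h^{-\tau}$. Also, $y_{k,h}$ is a function of $(\eta_m)_{m\ge k-h}$ with conditional mean zero given $(\eta_m)_{m>k-h}$. Terms with different values of $k-h$ are thus orthogonal, and for $r\ge0$,
\[
|\Cov(x_k,x_{k+r})|\le\sum_{h\ge0}\|y_{k,h}\|_2\|y_{k+r,h+r}\|_2\le C\la r^{-\tau}.\qedhere
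\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_baxter}]
For $1\le j,k\le b$, let $\Gamma_{jk}=\Cov(x_{i-j},x_{i-k})$ and $\gamma_j=\Cov(x_{i-j},x_i)$. The matrix $\Gamma$ is a principal block of $\Sigma$ in reversed order, so Lemma \ref{lem_inverse} applies. The Yule--Walker equations read $(\phi^b_{ij})_{1\le j\le b}=\Gamma^{-1}\bm\gamma$. One of $\la{j-k}$ and $\la k$ is at least $\la j/2$, whence
\begin{equation}\label{eq_conv}
\sum_{k\in\mathbb Z}\la{j-k}^{-\tau}\la k^{-\tau}\le C_\tau\la j^{-\tau}.
\end{equation}
It follows that $|\phi^b_{ij}|\le Cj^{-\tau}$. Since $\phi_{ij}=\phi_{ij}^{i-1}$, this proves \eqref{eq_decay}.

The first $b$ Yule--Walker equations of the full predictor are
\[
\Gamma(\phi_{ij})_{1\le j\le b}+\bm r=\bm\gamma,\qquad r_j=\sum_{b<k<i}\Cov(x_{i-j},x_{i-k})\phi_{ik}.
\]
Hence $(\phi^b_{ij}-\phi_{ij})_{1\le j\le b}=\Gamma^{-1}\bm r$. Here $|\Gamma^{-1}|_p\le C$, and $|\bm r|_p\le C|(\phi_{ik})_{b<k<i}|_p$ by Young's inequality. Together with \eqref{eq_decay}, this gives the first part of \eqref{eq_baxter}. The second part follows from the case $p=1$, because
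\[
\phi_{i0}-\phi^b_{i0}=\sum_{j=1}^{i-1}(\phi^b_{ij}-\phi_{ij})\E x_{i-j}.\qedhere
\]
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_ar}]
By \eqref{eq_decay}, $\|R_i\|_q\le K\sum_{b<j<i}|\phi_{ij}|\le Cb^{1-\tau}$.

Let $A$ be the lower triangular matrix with $A_{ii}=1$ and $A_{i,i-j}=-\phi_{ij}$ for $1\le j<i$. Then $D=A\Sigma A^\top$ is the covariance matrix of the innovations, so it is diagonal. Every row of $A$ has Euclidean length at least one, so $D_{ii}\ge\kappa$. By \eqref{eq_decay},
\[
|A^{-1}|_\infty=|\Sigma A^\top D^{-1}|_\infty\le|\Sigma|_\infty|A|_1/\kappa\le C.
\]
Let $A_b$ be $A$ with the entries at lags $j>b$ set to zero. Then $|A-A_b|_\infty\le Cb^{1-\tau}$, and every vector $\bm y$ satisfies $|\bm y|_\infty\le C|A\bm y|_\infty\le C|A_b\bm y|_\infty+Cb^{1-\tau}|\bm y|_\infty$. For a suitable $b_0$ and all $b\ge b_0$ the last term can be absorbed, which gives
\begin{equation}\label{eq_stable}
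|A_b^{-1}|_\infty\le C.
\end{equation}
Subtracting \eqref{eq_star} from \eqref{eq_R}, we obtain
\begin{equation}\label{eq_error}
A_b(\bm x-\bm x^*)=(R_1,\dots,R_n)^\top;
\end{equation}
in the first $b$ rows both sides vanish. Hence $\|x_i-x_i^*\|_q\le\sum_k|(A_b^{-1})_{ik}|\,\|R_k\|_q\le Cb^{1-\tau}$.
\end{proof}

The main theorem, including Corollary \ref{cor_dz}, is now proved. It remains to treat the two additions.

\begin{proof}[Proof of Proposition \ref{prop_max}]
(1) Put $c_{ik}=(i-k)^{-\tau}$ if $i-k>b$ and $c_{ik}=0$ otherwise, and consider the seminorm $T(\bm z)=\max_{i\le n}\sum_{k=1}^nc_{ik}|z_k|$. By \eqref{eq_decay}, \eqref{eq_stable} and \eqref{eq_error}, $\max_i|x_i-x_i^*|\le CT(\bm x)$.

Suppose first that $z_1,\dots,z_n$ are independent with $\|z_k\|_q\le1$. Let
\[
S_i=\sum_kc_{ik}|z_k|,\qquad Z=\max_k|z_k|,\qquad Q_i=\sum_{k\ne l}c_{ik}c_{il}|z_kz_l|.
\]
Then $S_i^2\le b^{-\tau}ZS_i+Q_i$, so $S_i\le b^{-\tau}Z+Q_i^{1/2}$. By independence, $\|Q_i\|_q\le(\sum_kc_{ik})^2\le Cb^{2-2\tau}$. Bounding each maximum by an $\ell^q$ norm gives $\E Z\le n^{1/q}$ and $\E\max_iQ_i\le Cn^{1/q}b^{2-2\tau}$. Therefore
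\begin{equation}\label{eq_indep}
\E T(\bm z)\le Cb^{-\tau}\big(n^{1/q}+bn^{1/(2q)}\big)\le Cb^{-\tau}(n^{1/q}+b^2).
\end{equation}

Now use \eqref{eq_mart}. For fixed $h$, the variables $y_{k,h}$ with $k$ in one residue class modulo $h+1$ are independent. Thus $(y_{k,h})_k$ is a sum of $h+1$ vectors, each having independent entries of $L^q$ norm at most $C\la h^{-\tau}$. We apply \eqref{eq_indep} to these vectors and to the constant vector $\E\bm x$. Since $\sum_{h\ge0}\la h^{1-\tau}<\infty$, summation proves \eqref{eq_max}. Under \eqref{eq_b},
\begin{equation}\label{eq_theta}
b^{-\tau}n^\theta\asymp n^{-1+(2+\epsilon)/\tau},\qquad b^2\le Cn^\theta,
\end{equation}
and \eqref{eq_literal} follows when $1/q\le\theta$.

(2) Choose $\alpha\in(q,1/\theta)$, and let the $\eta_i$ be i.i.d.\ and symmetric with $\PP(|\eta_i|>t)=t^{-\alpha}$ for $t\ge1$. With $c=1/C_\tau$ from \eqref{eq_conv}, define
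\begin{equation}\label{eq_example}
x_i=c\sum_{j=1}^{i-1}\la j^{-\tau}x_{i-j}+\eta_i,\qquad i\ge1.
\end{equation}
Then $x_i=\sum_{h=0}^{i-1}\psi_h\eta_{i-h}$, where $\psi_0=1$ and $\psi_h=c\sum_{j=1}^h\la j^{-\tau}\psi_{h-j}$. Induction and \eqref{eq_conv} give $0\le\psi_h\le\la h^{-\tau}$, so \eqref{eq_phys} holds. As $\eta_i$ is independent of the past, $\epsilon_i=\eta_i$ and $\phi_{ij}=c\la j^{-\tau}$ for $j\ge1$. The matrix $\Sigma^{-1}=A^\top A/\E\eta_1^2$ has bounded $\ell^2$ norm by Young's inequality, so Assumption \ref{assu_updc} holds.

Let $a=c\la{b+1}^{-\tau}$. For $1\le k\le n-b-1$, the variable $R_{k+b+1}$ equals $a\eta_k$ plus a function of $\eta_1,\dots,\eta_{k-1}$. Given these earlier variables, symmetry shows that $|R_{k+b+1}|>at$ has probability at least $t^{-\alpha}/2$ for $t\ge1$. Successive conditioning yields
\[
\PP\Big(\max_i|R_i|\le at\Big)\le(1-t^{-\alpha}/2)^{n-b-1}.
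\]
Take $t=Ln^\theta$ with any fixed $L\ge1$. The right side tends to zero, because $\alpha\theta<1$ and, by \eqref{eq_theta}, $b=o(n)$. Finally, \eqref{eq_error} gives $\max_i|R_i|\le C\max_i|x_i-x_i^*|$. Hence $\max_i|x_i-x_i^*|/(b^{-\tau}n^\theta)\to\infty$ in probability, and \eqref{eq_literal} fails by \eqref{eq_theta}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{thm_local}]
Let $\Gamma$ and $\bm\gamma$ be as in the proof of Theorem \ref{thm_baxter}, and let $\Gamma(t)$ and $\bm\gamma(t)$ be their counterparts for the stationary series $\{G(t,\mathcal F_k)\}_k$. For fixed $t$ and $b$, \eqref{eq_lip} shows that $\Gamma(t)$ is the limit of the matrices $\Gamma$ as $n\to\infty$ and $i/n\to t$. It therefore satisfies the hypotheses of Lemma \ref{lem_inverse} with the same constants, and $|\Gamma(t)^{-1}|_\infty\le C$.

Now fix $n$, $i$ and $t$ as in the statement. Write $\bm\phi^b=(\phi^b_{ij})_{1\le j\le b}$ and $\bm\phi(t)=(\phi_j(t))_{1\le j\le b}$. Then
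\[
\Gamma(t)\big(\bm\phi(t)-\bm\phi^b\big)=\bm\gamma(t)-\bm\gamma+\big(\Gamma-\Gamma(t)\big)\bm\phi^b.
\]
By \eqref{eq_lip} and the Cauchy--Schwarz inequality, the entries of $\bm\gamma(t)-\bm\gamma$ and $\Gamma-\Gamma(t)$ are $O(b/n)$. Since $|\bm\phi^b|_1\le C$, we get $|\bm\phi(t)-\bm\phi^b|_\infty\le Cb/n$. With $\mu(t)=\E G(t,\mathcal F_0)$, we also have
\[
\phi_0(t)=\mu(t)\Big(1-\sum_{j=1}^b\phi_j(t)\Big),\qquad
\phi^b_{i0}=\mu(t)\Big(1-\sum_{j=1}^b\phi^b_{ij}\Big)+O(b/n),
\]
so $|\phi_0(t)-\phi^b_{i0}|\le Cb^2/n$. The first two assertions follow from \eqref{eq_baxter}. For $i=n+1$, they and the bound on $R_{n+1}$ give $\|\widehat x_{n+1}-\widehat x^b_{n+1}\|_2\le C(b^{1-\tau}+b^2/n)$. This difference is orthogonal to $x_{n+1}-\widehat x_{n+1}$, which proves the last assertion.
\end{proof}

\end{document}
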